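# Unlabeled Data as a Computational Resource: Sharp Rates for Covariate Shift Adaptation with Unbounded Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression under covariate shift in the model of Liu, Fan, Shi and Guo (2026). The density ratio is unknown and has only $m>1$ finite moments, and the relative density ratio lies in the reproducing kernel Hilbert space. We allow an arbitrary bounded regression function and determine what $N$ unlabeled target inputs add to $n$ labeled source examples. In the minimax sense they add nothing. Up to logarithms, the optimal excess target risk over the unit ball is $n^{-\min\{1/2,\,(m-1)/(m+2)\}}$, both when $N=0$ and when the target marginal is known. For efficient algorithms the answer is different. We construct a polynomial-time estimator whose excess risk has the additional term $(N+1)^{-(m-1)/(m+1)}$, and we prove that any polynomial improvement of this term would solve learning parity with noise in dimension $L$ in time $2^{O(\sqrt L)}$. If no such algorithm exists, efficient minimax adaptation is possible with $N=n^\beta$ target inputs exactly when $\beta\ge(m+1)/\max\{2m-2,\,m+2\}$. This threshold never exceeds $5/6$. For $m\ge4$ we also obtain the optimal capacity-independent rate, up to logarithms, in the misspecified range $0<r<1/2$ that the earlier work left open.

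## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and used on another, while the law of the output given the input stays fixed. If the model is misspecified, its best fit depends on the input distribution, so ordinary least squares converges to the wrong function. The classical remedy weights each training example by the ratio of the target and source densities (Shimodaira, 2000). This ratio is seldom known and often unbounded, and it is usually estimated from unlabeled data.

We consider inputs in a compact metric space $\mathcal X$ and bounded outputs, normalized to lie in $\mathcal Y=[-1/2,1/2]$. The source and target marginals are $\rho^S$ and $\rho^T\ll\rho^S$, and $f_\rho$ is the common regression function. The learner observes $n$ independent labeled source examples and, independently, $N\ge0$ independent target inputs. It is judged by the target risk
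$$
\mathcal E(f)=\mathbb E_{x\sim\rho^T,\ y\mid x}\,(y-f(x))^2=\mathcal E(f_\rho)+\|f-f_\rho\|_{\rho^T}^2 .
$$
Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). The density ratio and the relative density ratio with mixing coefficient $1/2$ (Yamada et al., 2013) are
$$
\theta=\frac{d\rho^T}{d\rho^S},\qquad \phi=\frac{2\theta}{1+\theta}.
$$

An unbounded $\theta$ cannot lie in $\mathcal H$. Liu, Fan, Shi and Guo (2026) therefore placed a source condition of order $\iota\ge1/2$ on the bounded function $\phi$. They estimate $\phi$, convert the estimate to a truncated estimate of $\theta$, and run a weighted spectral algorithm. Suppose that $\theta$ has moments of all orders and that $f_\rho$ has regularity $r\ge1/2$. They then obtain nearly optimal rates from $n^{1+1/(2\iota)}$ unlabeled inputs per domain, which is $n^2$ when $\iota=1/2$. Their analysis suggests that the ratio is harder to learn than the regression function. It leaves open the misspecified case $r<1/2$ and the removal of the bias of the estimated weights.

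This raises a basic question: *how much unlabeled data does adaptation need in this model, and what is it needed for?* We answer it with no smoothness assumption on $f_\rho$. Put
$$
\varepsilon_n=n^{-\min\left\{\frac12,\ \frac{m-1}{m+2}\right\}} ,
$$
where $m$ is the number of finite moments of $\theta$. Our contributions are as follows.

1. **Target data do not improve the minimax rate.** An estimator that sees only the labeled sample has excess risk $\varepsilon_n$ up to logarithms. Exact knowledge of $\rho^T$ does not improve this rate.

2. **Few target inputs suffice in polynomial time.** An efficient estimator has excess risk $\varepsilon_n+(N+1)^{-(m-1)/(m+1)}$ up to logarithms. It debiases the map from $\phi$ to $\theta$, so that small errors in the estimated ratio enter through their fourth power.

3. **That many are necessary in polynomial time.** Under a subexponential hardness assumption for learning parity with noise (LPN), the exponent $(m-1)/(m+1)$ is optimal for every $m\in(1,\infty)$. Without target data, no efficient algorithm has any polynomial rate. Unboundedness causes this obstruction, since bounded ratios do admit polynomial rates with $N=0$.

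Section 2 states the results and describes the efficient estimator. Section 3 compares them with earlier work. Section 4 gives the proofs, which use four elementary lemmas from the Appendix.

## 2 Main Results

We make two assumptions, both on the marginals. Fix $m\in(1,\infty)$, $\Xi\ge2$ and $B\ge5$.

**Assumption 1 (Moment condition).** $\int\theta^m\,d\rho^S\le\Xi$.

**Assumption 2 (Regularity of the relative ratio).** The function $\phi$ agrees $\rho^S$-almost everywhere with an element of $\mathcal H$ of norm at most $B$.

Assumption 2 is the weakest case, $\iota=1/2$, of the source condition of Liu et al. (2026). Let $\mathcal P$ be the class of all problems $(K,\rho^S,\rho^T,\rho(y\mid x))$ satisfying both assumptions. The learner knows $K$, $m$, $\Xi$ and $B$. We measure an estimator, which need not belong to $\mathcal H$, by
$$
\operatorname{Reg}(\hat f)=\mathbb E\,\mathcal E(\hat f)-\inf_{\|g\|_{\mathcal H}\le1}\mathcal E(g).
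$$
The analysis is capacity independent. Upper bounds hold for every kernel, and lower bounds use the linear kernel on the unit ball of $\mathbb R^n$. Throughout, $n\ge4$, and the constants $C,c>0$ depend only on $m,\Xi,B$.

### 2.1 Adaptation without Target Data

**Theorem 1.** *There is an estimator $\hat f$, depending only on the labeled sample, such that for every problem in $\mathcal P$ and every $g\in\mathcal H$,*
$$
\mathbb E\,\mathcal E(\hat f)\le\mathcal E(g)+C(1+\|g\|_{\mathcal H})\,\varepsilon_n\log^{3/2}n .
$$

The constant in front of $\mathcal E(g)$ is one. The same $\hat f$ serves all admissible targets, although the best $g$ varies with the target.

**Theorem 2.** *Let $n$ be sufficiently large. Every estimator satisfies*
$$
\sup_{\mathcal P}\operatorname{Reg}(\hat f)\ge c\,\varepsilon_n\log^{-3}n ,
$$
*even if it knows $\rho^T$ and receives $n$ further unlabeled source inputs. For $m\ge4$, the bound $c\,n^{-1/2}$ holds even if it knows both marginals.*

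Thus $\varepsilon_n$ is the minimax rate for every $N$. With four moments, even knowledge of $\theta$ does not improve it. The estimator of Theorem 1, however, takes exponential time.

### 2.2 Adaptation in Polynomial Time

It is convenient to work with
$$
u=1-\frac\phi2=\frac1{1+\theta},\qquad\text{so that}\qquad \theta=\frac{1-u}{u}.
$$
Let $\bar K=(1+K)/2$ and $K_x=\bar K(\cdot,x)$. Write $\bar{\mathcal H}$ for the RKHS of $\bar K$ and $\|\cdot\|$ for its norm. Then $\|K_x\|\le1$, $\|u\|\le 2+B$, and $\|g\|\le\sqrt2\|g\|_{\mathcal H}$ for $g\in\mathcal H$.

Put $J=\lceil\log_2n\rceil$. Discard target inputs if necessary so that $N\le n/2$. If $N<J$, output $0$. Otherwise set
$$
\tau=\lfloor N/J\rfloor,\qquad q=\lfloor n/(2N)\rfloor,\qquad c_0=2^{-12}/J,\qquad \Delta_k=2^{-k},\qquad V(a)=a^2+a/q .
$$

**Step 1: locate $u(x)$ by nested intervals.** We build intervals $I_k(x)=[U_k(x)-\Delta_k,\,U_k(x)]$, starting from $U_0\equiv1$. Stage $k\in\{0,\dots,J-1\}$ uses the input-dependent step size
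$$
\eta_k(x)=c_0\Delta_k^2/V(U_k(x))
$$
and $\tau$ fresh batches. Batch $t$ consists of one target input $x_t'$ and $q$ source inputs $x_{t,1},\dots,x_{t,q}$ from the first half of the labeled sample. Starting from $h_0=0$, compute
$$
h_t=h_{t-1}+\frac1q\sum_{i=1}^q\eta_k(x_{t,i})\big(1-h_{t-1}(x_{t,i})\big)K_{x_{t,i}}-\eta_k(x_t')\,h_{t-1}(x_t')\,K_{x_t'}, \tag{1}
$$
and put $\bar h_k=\tau^{-1}\sum_{t=0}^{\tau-1}h_t$. Let $I_{k+1}(x)$ be the left, middle or right half of $I_k(x)$, whichever has its center nearest to $\bar h_k(x)$. Ties are broken by a fixed rule.

**Step 2: truncate.** Put
$$
v=\max\{U_J,1/D\},\qquad D=\big\lfloor\min\{N^{1/(m+1)},\,n^{1/(m+2)}\}\big\rfloor .
$$

**Step 3: forecast against the debiased weight.** One Newton step for $1/u$, started at $1/v$, gives the weight
$$
w=\frac{(1-u)(2v-u)}{v^2}=\theta\,(1-\delta^2),\qquad \delta=1-\frac uv. \tag{2}
$$
This weight still involves the unknown $u$. It is quadratic in $u$, however, so a product kernel handles all possible $u$ at once. Define
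$$
\Gamma\big((x,p),(x',p')\big)=\frac{\bar K(x,x')\,\big[v(x)v(x')+\bar K(x,x')\big]\,\big[pp'+\bar K(x,x')\big]}{v(x)^2\,v(x')^2}.
$$
Process the remaining $n'=\lceil n/2\rceil$ labeled examples $(x_t,y_t)$ in order. At time $t$, the function
$$
F_{t,x}(p)=\sum_{i<t}\Gamma\big((x,p),(x_i,p_i)\big)(y_i-p_i)
$$
is affine in $p$. Set $P_t(x)=1/2$ if it is positive on $\mathcal Y$, and $P_t(x)=-1/2$ if it is negative on $\mathcal Y$. Otherwise use bisection to find $P_t(x)\in\mathcal Y$ with $|F_{t,x}(P_t(x))|\le1$. Put $p_t=P_t(x_t)$. The output is $\hat f=\frac1{n'}\sum_{t}P_t$.

**Theorem 3.** *This estimator can be trained and evaluated in polynomial time. For every $N\ge0$, every problem in $\mathcal P$ and every $g\in\mathcal H$,*
$$
\mathbb E\,\mathcal E(\hat f)\le\mathcal E(g)+C(1+\|g\|_{\mathcal H})\Big(\varepsilon_n+(N+1)^{-\frac{m-1}{m+1}}\Big)\log^3n .
$$

### 2.3 The Critical Unlabeled Sample Size

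In LPN of dimension $L$, an unknown $\mathbf w\in\mathbb F_2^L$ must be recovered from independent examples $(\alpha,\langle\mathbf w,\alpha\rangle+e)$. Here $\alpha$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$.

**Assumption 3 (Hardness of LPN).** No randomized algorithm running in time $2^{O(\sqrt L)}$ recovers every $\mathbf w$ with probability at least $2/3$ for all large $L$.

The best known running time is $2^{O(L/\log L)}$ (Blum, Kalai and Wasserman, 2003). Hardness at the level $2^{\omega(\sqrt L)}$ is an established cryptographic assumption (Yu and Zhang, 2016). By a *polynomial-time estimator* we mean a randomized polynomial-time algorithm that receives the samples and a query $x$, all with rational coordinates, and returns $\hat f(x)$.

**Theorem 4.** *Let Assumption 3 hold. Let $\epsilon>0$, and let $N=N(n)\in\{0,\dots,n\}$ be computable in time polynomial in $n$. No polynomial-time estimator satisfies*
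$$
\operatorname{Reg}(\hat f)\le n^{-\epsilon}\,(N+1)^{-\frac{m-1}{m+1}} \tag{3}
$$
*for all large $n$ and all problems in $\mathcal P$ with the linear kernel on the unit ball of $\mathbb R^n$. This remains true if the estimator knows $\rho^S$.*

Theorems 1–4 give the following picture. The first row is exact up to logarithms. The second is exact in the exponent, under Assumption 3.

| Estimators | Optimal excess risk |
|---|---|
| unrestricted | $\varepsilon_n$ |
| polynomial time | $\varepsilon_n+(N+1)^{-(m-1)/(m+1)}$ |

The exponents have a simple interpretation. The region where $\theta\approx D$ can have source mass $D^{-m}$ and target mass $D^{1-m}$. There $u$ varies on the scale $1/D$, so a ball of $\mathcal H$ has room for about $D^2$ unrelated subproblems. Source examples reach each subproblem when $D^{m+2}\lesssim n$, and this is enough information to solve it. Each subproblem can, however, encode a noisy parity. It becomes tractable only once target inputs also reach it, which happens when $D^{m+1}\lesssim N$.

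**Corollary 1.** *Let Assumption 3 hold, and let $N=\lfloor n^\beta\rfloor$ for a rational $\beta\ge0$. Some polynomial-time estimator has $\sup_{\mathcal P}\operatorname{Reg}\le\varepsilon_nn^{o(1)}$ if and only if*
$$
\beta\ge\beta^*(m):=\frac{m+1}{\max\{2m-2,\ m+2\}}.
$$

The threshold is largest at $m=4$, where it equals $5/6$. It tends to $1/2$ as $m\to\infty$.

The upper bounds also cover misspecified source conditions, with no computational assumption. Let $L_T$ be the integral operator of $K$ on $L^2(\rho^T)$.

**Corollary 2.** *Let $m\ge4$ and $0<r\le1/2$. Suppose in addition that $f_\rho=L_T^r\psi$ with $\|\psi\|_{\rho^T}\le1$. Then*
$$
\mathbb E\|\hat f-f_\rho\|_{\rho^T}^2\le C\,n^{-\frac{2r}{2r+1}}\log^3n
$$
*for the estimator of Theorem 1 with $N=0$, and for the estimator of Theorem 3 with $N\ge n^{(m+1)/(2m-2)}$. Neither uses the value of $r$. The rate is minimax optimal up to the logarithm, even when both marginals are known.*

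At $r=\iota=1/2$ the settings overlap. There the guarantee of Liu et al. (2026) uses all moments and $n^2$ unlabeled inputs per domain. Corollary 2 uses four moments, at most $n^{5/6}$ target inputs, and no additional source inputs.

## 3 Related Works and Discussions

### 3.1 Density Ratio Estimation

Relative density ratios are due to Yamada et al. (2013), and de la Concha, Vayatis and Kalogeratos (2024) estimate them by stochastic gradients in an RKHS. Xu, Yu and Huang (2025) treat unbounded ratios under local Hölder conditions. We take from Liu et al. (2026) the idea of modeling an unbounded ratio through $\phi\in\mathcal H$.

These works bound squared errors. The Newton correction (2) instead calls for a fourth-power bound, scaled by the local variance of two samples of different sizes. Proposition 4 provides it. The nested intervals are in the spirit of pointwise adaptation (Lepski, Mammen and Spokoiny, 1997).

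### 3.2 Covariate Shift Adaptation

For a known unbounded ratio, weighted kernel methods were analyzed by Ma, Pathak and Wainwright (2023), Gogolashvili et al. (2023), and Fan, Guo and Shi (2025). Liu and Guo (2025) extended this analysis to $r<1/2$. Nguyen, Pereverzyev and Zellinger (2023) use estimated ratios that lie in an RKHS and are therefore bounded. Lee and Ma (2025) analyze doubly robust debiasing for a well-specified model with a bounded pilot ratio. Ben-David and Urner (2012) show that adaptation can require very large unlabeled samples when the ratio has no structure.

The principle that one predictor can serve a whole family of targets is known. It is the universal adaptability of Kim et al. (2022), developed further by Wu et al. (2024) and Ye and Li (2026). It also underlies multi-group learning (Tosh and Hsu, 2022). Theorems 1 and 2 contribute the sharp rate for unbounded ratios, including the transition at $m=4$.

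Both of our estimators use defensive forecasting (Vovk, Takemura and Shafer, 2005). Step 3 runs the kernel forecaster of Vovk (2007) with a new kernel. Dwork et al. (2024) use that forecaster with sums and products of kernels. Theorem 1 also uses the experts of Ben-David, Pál and Shalev-Shwartz (2009) and sequential chaining (Rakhlin, Sridharan and Tewari, 2015). Theorem 2 uses Poisson moment matching as in Wu and Yang (2019).

### 3.3 Computational Lower Bounds

Kalai and Kanade (2021) relate efficient classification with abstention under arbitrary shift to reliable learning. Goel et al. (2017) derive hardness for nonlinear functions of a linear form from noisy parities. Daniely, Linial and Shalev-Shwartz (2013) show that extra labeled data can reduce running time. In our problem the resource is unlabeled, and the upper and lower exponents agree along the whole trade-off. The main difficulty in Theorem 4 is that target inputs reveal information about the hidden parity, yet the reduction must generate them without knowing it.

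### 3.4 Future Work

Our bounds hold in expectation and for bounded outputs. They do not give the faster rates available when $r>1/2$, and the lower bounds concern $\iota=1/2$ with no capacity condition. Additional smoothness or eigenvalue decay may change $\beta^*(m)$. Theorem 4 concerns arbitrary regression functions, so the least $N$ needed in polynomial time under the source condition of Corollary 2 remains open.

## 4 Proofs of Main Results

We first give an error decomposition shared by the two upper bounds, and then prove the theorems in order.

### 4.1 Error Decomposition

Put $Q=\rho^S+\rho^T$. After discarding a null set, we have $0<u\le1$ and
$$
d\rho^S=u\,dQ,\qquad d\rho^T=(1-u)\,dQ. \tag{4}
$$
Assumption 1 gives $\int u^{-m}d\rho^S\le2^m\Xi$. Hence, for $D\ge1$ and $W_D=D^{\max\{4-m,0\}}$,
$$
\rho^T(u<1/D)\le CD^{1-m},\qquad \int\max\{u,1/D\}^{-4}\,d\rho^S\le CW_D. \tag{5}
$$
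Direct calculation shows that
$$
\sqrt{W_D/n}\le\varepsilon_n\qquad\text{whenever }1\le D\le n^{1/(m+2)}. \tag{6}
$$

**Proposition 1.** *Let $(x_t,y_t)_{t\le n'}$ be independent source examples. Let $\delta$ be a function determined by independent auxiliary data, and put $w=\theta(1-\delta^2)$. Let $P_t:\mathcal X\to\mathcal Y$ depend only on the auxiliary data and the examples before time $t$. Write $p_t=P_t(x_t)$ and $\hat f=\frac1{n'}\sum_tP_t$. Then, for every $g\in\bar{\mathcal H}$,*
$$
\mathbb E\,\mathcal E(\hat f)-\mathcal E(g)\le2R_1+2(1+\|g\|)R_2,
$$
*where*
$$
R_1=\frac1{n'}\,\mathbb E\sum_tw(x_t)(g(x_t)-p_t)(y_t-p_t),\qquad R_2=\mathbb E\int\min\{\delta^2,\delta^4\}\,d\rho^T .
$$

*Proof.* By convexity and a change of measure, the left side is at most
$$
\frac1{n'}\,\mathbb E\sum_t\theta(x_t)\big[(y_t-p_t)^2-(y_t-g(x_t))^2\big].
$$
Suppressing arguments, each summand equals
$$
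2w(g-p)(y-p)+\theta\big[2\delta^2(g-p)(y-p)-(g-p)^2\big].
$$
Since $|y-p|\le1$, completing the square bounds the last bracket by $\delta^4$. It is also at most $2(1+\|g\|)\delta^2$. ∎

### 4.2 Proof of Theorem 1

We apply Proposition 1 with $n'=n$ and $\delta=0$. In this proof, let $D=n^{1/(m+2)}$ and $J'=\lceil2\log_2n\rceil$.

*The estimator.* For $0\le k\le J'$, take the experts of Lemma 2 with radius $2+B$ and accuracy $\Delta_k=2^{-k}$. A *level-$k$ pair* consists of one expert, with outputs $u_t^k$, and a sequence of functions $\gamma_t^k(p)$. The latter is either the output of a second expert, constant in $p$, or the function $-p$. The pair defines
$$
\tilde u_t^k=\max\{u_t^k,\Delta_k,1/D\},\qquad H_t^k(p)=\big(1/\tilde u_t^k-1\big)\gamma_t^k(p).
$$
Set $H_t^{-1}=0$. For all choices of pairs at levels $k$ and $k-1$, form the test
$$
\lambda_k\big(H_t^k-H_t^{k-1}\big),\qquad \lambda_k=\Delta_k^{-2}\sqrt{\log n/(nW_D)} .
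$$
Divide a total weight of one equally among the levels, and equally among the tests within each level. By Lemma 2, a level-$k$ test has weight $\pi$ with $\log(1/\pi)\le C\Delta_k^{-2}\log n$. Let $P_t(x)$ be the forecast of Lemma 1 when the $t$-th input is $x$. This construction does not involve $\rho^T$ or $g$.

*The bound.* Let $\gamma_t(p)$ be either $-p$, or $g(x_t)$ for a fixed $g$ with $\|g\|\le1$. By linearity, it suffices to prove
$$
\frac1n\,\mathbb E\sum_t\theta(x_t)\gamma_t(p_t)(y_t-p_t)\le C\varepsilon_n\log^{3/2}n. \tag{7}
$$
For each realization of the sample, Lemma 2 provides pairs with $|u_t^k-u(x_t)|\le\Delta_k$ and $|\gamma_t^k-\gamma_t|\le\Delta_k$ for all $t$. Put $\bar u_t=\max\{u(x_t),1/D\}$ and $\bar\theta_t=1/\bar u_t-1$.

We have $|\tilde u_t^k-\bar u_t|\le\Delta_k\le\tilde u_t^k$, and hence $\tilde u_t^k\ge\bar u_t/2$. Since $|\gamma_t^k|\le2$, it follows that
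$$
|H_t^k-\bar\theta_t\gamma_t|\le5\Delta_k\bar u_t^{-2},\qquad |H_t^k-H_t^{k-1}|\le15\Delta_k\bar u_t^{-2}.
$$
Lemma 1 now gives, for every realization,
$$
\sum_t\big(H_t^k-H_t^{k-1}\big)(p_t)\,(y_t-p_t)\le C\sqrt{nW_D\log n}+450\sqrt{\frac{\log n}{nW_D}}\sum_t\bar u_t^{-4}.
$$
By (5) and (6), the right side has expectation at most $Cn\varepsilon_n\sqrt{\log n}$. Summing over $k$ proves (7) with $H_t^{J'}$ in place of $\theta(x_t)\gamma_t$. The error of this replacement satisfies
$$
\mathbb E\big|\theta(x_t)\gamma_t(p_t)-H_t^{J'}(p_t)\big|\le\rho^T(u<1/D)+5\Delta_{J'}D^2\le C\varepsilon_n .
$$
This proves (7) and the theorem. ∎

### 4.3 Proof of Theorem 2

In the lower bounds, $e_0,e_*,e_1,\dots$ denote distinct standard basis vectors of $\mathbb R^n$. We start with the usual hypercube argument.

**Proposition 2.** *Let $0<r\le1/2$ and let $n$ be large. There is a fixed marginal $\rho^S=\rho^T$ for which every estimator has $\mathbb E\|\hat f-f_\rho\|_{\rho^T}^2\ge c\,n^{-2r/(2r+1)}$ on some problem in $\mathcal P$ with $f_\rho=L_T^r\psi$ and $\|\psi\|_{\rho^T}\le1$.*

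*Proof.* Let $d=\lceil n^{1/(2r+1)}\rceil$ and $\gamma=d^{-r}/8$. Take the uniform distribution on the points $(e_0+e_i)/2$, $1\le i\le d$. On these points $\phi=1=\langle2e_0,\cdot\rangle$. Let $y=\pm1/2$ have mean $\omega_i\gamma$ at the $i$-th point, where the $\omega_i$ are independent uniform signs. All eigenvalues of $L_T$ are at least $1/(4d)$, so $\|\psi\|_{\rho^T}\le(4d)^r\gamma\le1$.

Flipping one sign changes the law of the sample by at most $20n\gamma^2/d\le1/3$ in Kullback–Leibler divergence. By Pinsker's inequality, any guess of $\omega_i$ is wrong with probability at least $1/4$. The average risk is therefore at least $\gamma^2/4$. ∎

**Proof of Theorem 2.** When $r=1/2$, the function $f_\rho$ in Proposition 2 lies in the unit ball. This proves the claim for $m\ge4$. Now let $m<4$, and put
$$
k=\lceil\log_2n\rceil,\qquad W=400k^2,\qquad d=\Big\lfloor\big(n/(9W)^{m-1}\big)^{2/(m+2)}\Big\rfloor,\qquad \mu=d^{3/2}/n .
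$$
Then $c\,\varepsilon_n\log^{-3}n\le\mu<1$ for large $n$.

*Construction.* The inputs are $x_0=e_0$ and $x_i=(e_*+e_i)/2$ for $1\le i\le d$. The target marginal is fixed, with masses $1-\mu$ at $x_0$ and $\mu/d$ at each other point.

Draw a uniform sign $s$ and independent pairs $(R_i,\omega_i)$ as in Lemma 3. Put $p_i=R_i/(8nW)$ and $Z=1+\sum_ip_i$, so that $1\le Z\le1+d/(8n)$. Let $\rho^S(x_0)=1/Z$ and $\rho^S(x_i)=p_i/Z$. The labels are $0$ at $x_0$ and $s\omega_i/4$ at $x_i$.

*The assumptions hold.* We have $\theta(x_0)=(1-\mu)Z\le1$ and $8\sqrt d\le\theta(x_i)\le9W\sqrt d$. Therefore
$$
\int\theta^m\,d\rho^S=\int\theta^{m-1}d\rho^T\le1+\mu(9W\sqrt d)^{m-1}\le2 .
$$
The function $\phi$ is represented by the vector $\phi(x_0)e_0+4e_*-4\sum_iu(x_i)e_i$. Its squared norm is at most $1+16+1/4<25$.

*The sample hides $s$.* Give the learner $2n$ labeled examples, which can only help it. Consider independent Poisson counts with mean $4n$ at $x_0$ and mean $\lambda_i=4np_i=R_i/(2W)\le1/2$ at $x_i$. Their total is at least $2n$ with probability $1-o(1)$, uniformly in the $R_i$. On that event, listing the points in random order and keeping the first $2n$ gives an independent sample from $\rho^S$. It thus suffices to compare the Poisson experiments for $s=1$ and $s=-1$.

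Given $s$, the observations at different points are independent. The label at $x_i$ is seen only when its count is positive. Expand $e^{-\lambda_i}$ in a power series and use $\mathbb E\,\omega_i\lambda_i^l=0$ for $1\le l\le k$. The total variation distance at $x_i$ is then
$$
\sum_{j\ge1}\Big|\mathbb E\,\omega_ie^{-\lambda_i}\frac{\lambda_i^j}{j!}\Big|\le\sum_{l>k}\ \sum_{j=0}^{l}\frac{2^{-l}}{j!\,(l-j)!}\le\frac2{(k+1)!}.
$$
The distance between the two experiments is at most $2d/(k+1)!=o(1)$.

Let $X'$ be uniform on $x_1,\dots,x_d$, independently of everything else. Then $\Pr(s\hat f(X')\le0)\ge1/2-o(1)$, while $\Pr(f_\rho(X')\ne s/4)\le1/100$. Averaging Lemma 4 over the prior shows that the mean regret is at least $\mu/50$ for large $n$. ∎

### 4.4 Proof of Theorem 3

Discarding target inputs is harmless because $n^{-(m-1)/(m+1)}\le\varepsilon_n$. The bound is trivial if $N<J$. We therefore assume $J\le N\le n/2$.

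The first proposition splits the error of one stage into two parts. One is small on average, and the other is small at each point with high probability.

**Proposition 3.** *Fix a stage $k$ and condition on the earlier stages. Write $\eta,\Delta,U$ for $\eta_k,\Delta_k,U_k$. Let $\Omega$ be a set, determined by the earlier stages, outside which $u\le U$. Then $\bar h_k-u=\bar b+\bar\zeta$, where*
$$
\mathbb E\int\eta\,\bar b^{\,2}\,dQ\le\frac{\|u\|^2}{\tau}+2\int_\Omega\eta^2V(u)\,dQ,\qquad \sup_x\Pr\Big(|\bar\zeta(x)|>\frac{\Delta}{16}\Big)\le\frac2n .
$$

*Proof.* Since $I_k(x)\subset[0,1]$, we have $U\ge\Delta$ and hence $\eta\le c_0$. Define
$$
A_t=\frac1q\sum_i\eta(x_{t,i})K_{x_{t,i}}\otimes K_{x_{t,i}}+\eta(x_t')K_{x_t'}\otimes K_{x_t'} .
$$
Then $0\preceq A_t\preceq\frac12I$, and $\mathbb E\langle f,A_tf\rangle=\int\eta f^2dQ$ for fixed $f$. For a set $E$, put
$$
\xi_t^E=\frac1q\sum_i\big[\eta(1-u)\mathbf 1_E\big](x_{t,i})\,K_{x_{t,i}}-\big[\eta u\mathbf 1_E\big](x_t')\,K_{x_t'} .
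$$
By (4) and independence, $\mathbb E\xi_t^E=0$ and $\mathbb E\|\xi_t^E\|^2\le\int_E\eta^2V(u)\,dQ$.

Let $G=\mathcal X\setminus\Omega$. Recursion (1) gives $h_t-u=b_t+\zeta_t$, where $b_0=-u$, $\zeta_0=0$ and
$$
b_t=(I-A_t)b_{t-1}+\xi_t^\Omega,\qquad \zeta_t=(I-A_t)\zeta_{t-1}+\xi_t^G .
$$
Let $\bar b$ and $\bar\zeta$ be the averages over $0\le t<\tau$.

*The first bound.* Expanding the square and using $2\|A_tf\|^2\le\langle f,A_tf\rangle$ gives
$$
\mathbb E\|b_t\|^2\le\mathbb E\|b_{t-1}\|^2-\mathbb E\int\eta\,b_{t-1}^2\,dQ+2\,\mathbb E\|\xi_t^\Omega\|^2 .
$$
Sum over $t$ and apply Jensen's inequality.

*The second bound.* Put $\ell=32J/\Delta$. We first show that, for fixed $f$ with $\|f\|\le1$,
$$
\mathbb E\exp\big(\ell\langle f,\xi_t^G\rangle-J\langle f,A_tf\rangle\big)\le1. \tag{8}
$$
The exponent is a sum of $q+1$ independent terms $Y_i$, one for each input in the batch. On $G$ we have
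$$
\eta V(u)\le c_0\Delta^2,\qquad \eta\max\{u,1/q\}\le\eta V(U)/U\le c_0\Delta .
$$
Consequently $|Y_i|\le\ell c_0\Delta+Jc_0\le1$. Moreover, $\sum_i\mathbb EY_i=-J\int\eta f^2dQ$, and
$$
\sum_i\mathbb EY_i^2\le2\ell^2\int_G\eta^2V(u)f^2\,dQ+2J^2\int\eta^2f^4\,dQ\le\Big(\frac J2+\frac J{2048}\Big)\int\eta f^2\,dQ .
$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now yields (8).

Next we claim that
$$
\mathbb E\exp(\ell\langle f,\zeta_t\rangle)\le\exp(J\|f\|^2)\qquad\text{for all }\|f\|\le1. \tag{9}
$$
This is clear for $t=0$. For the induction step, write
$$
\langle f,\zeta_t\rangle=\langle(I-A_t)f,\zeta_{t-1}\rangle+\langle f,\xi_t^G\rangle .
$$
Condition on batch $t$, which is independent of $\zeta_{t-1}$, and apply the induction hypothesis to $(I-A_t)f$. Since $\|(I-A_t)f\|^2\le\|f\|^2-\langle f,A_tf\rangle$, inequality (8) completes the step.

By convexity, (9) also holds for $\bar\zeta$. Taking $f=\pm K_x$ and using Markov's inequality, we obtain $\Pr(|\bar\zeta(x)|>\Delta/16)\le2e^{J-2J}\le2/n$. ∎

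We now combine the stages. The point to check is that mistakes made at early stages do not compound.

**Proposition 4.** *Let $e=|U_J-u|$ and $\Lambda=Ne^4/V(u+e)$. Then $\mathbb E\int\Lambda\,dQ\le C\log^3n$.*

*Proof.* Let $\Omega_k$ be the set of $x$ for which $k$ is the first stage with $|\bar h_k(x)-u(x)|>\Delta_k/8$.

The decision thresholds at stage $k$ are $U_k-5\Delta_k/8$ and $U_k-3\Delta_k/8$. Hence $u(x)\in I_k(x)$ and $|\bar h_k(x)-u(x)|\le\Delta_k/8$ together imply $u(x)\in I_{k+1}(x)$. It follows that $u(x)\in I_k(x)$ outside $\Omega_0\cup\dots\cup\Omega_{k-1}$, and in particular on $\Omega_k$.

Also $U_{k+1}\ge U_k-\Delta_k/2\ge U_k/2$. Thus $V(U_{k+1})\ge V(U_k)/4$, which gives $\eta_{k+1}\le\eta_k$. For $j<k$ we conclude that
$$
\eta_k^2V(u)\le\eta_j^2V(U_j)=c_0\Delta_j^2\eta_j\qquad\text{on }\Omega_j .
$$

Put $a_k=\mathbb E\int_{\Omega_k}\Delta_k^2\eta_k\,dQ$, and apply Proposition 3 with $\Omega=\bigcup_{j<k}\Omega_j$. The pointwise inequality
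$$
\Delta_k^2\mathbf 1_{\Omega_k}\le256\,\bar b^{\,2}+\mathbf 1\{|\bar\zeta|>\Delta_k/16\}
$$
gives
$$
a_k\le\frac{256\|u\|^2}{\tau}+512\,c_0\sum_{j<k}a_j+\frac{4c_0}n .
$$
Because $512c_0J=1/8$, summing over $k$ yields $\sum_ka_k\le CJ/\tau$.

The map $a\mapsto a^4/V(u+a)$ is increasing. On $\Omega_k$, both $u$ and $U_J$ lie in $I_k$, so
$$
\frac{e^4}{V(u+e)}\le\frac{\Delta_k^4}{V(u+\Delta_k)}\le\frac{\Delta_k^4}{V(U_k)}=\frac{\Delta_k^2\eta_k}{c_0}.
$$
Outside all the $\Omega_k$, this ratio is at most $e^2\le n^{-2}$. Therefore $\mathbb E\int\Lambda\,dQ\le CNJ^2/\tau+2N/n^2\le CJ^3$. ∎

**Proposition 5.** *The functions $v$ and $\delta=1-u/v$ satisfy*
$$
\mathbb E\int\min\{\delta^2,\delta^4\}\,d\rho^T\le CD^{1-m}\log^3n,\qquad \mathbb E\int v^{-4}\,d\rho^S\le CW_D\log^3n .
$$

*Proof.* The choice of $D$ gives $D^2/N+D^3/n\le2D^{1-m}$. Also $qN\ge n/4$. Put $e'=|v-u|$. On $\{u\ge1/D\}$ we have $e'\le e$, so the monotonicity used above gives
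$$
e'^4\le\Lambda\Big(\frac{(u+e')^2}N+\frac{4(u+e')}n\Big). \tag{10}
$$

For the first bound, the set $\{u<1/D\}$ contributes at most $CD^{1-m}$ by (5), since $|\delta|\le1$ there. Elsewhere put $M=\max\{v,e'\}$, so that $u+e'\le3M$ and $M\ge v\ge1/D$. By (10),
$$
\min\{\delta^2,\delta^4\}=\frac{e'^4}{v^2M^2}\le C\Lambda\Big(\frac{D^2}N+\frac{D^3}n\Big)\le C\Lambda D^{1-m}.
$$
Now apply Proposition 4.

For the second bound, on $\{v\ge u/2\}$ we have $v\ge\frac12\max\{u,1/D\}$. This set contributes at most $CW_D$ by (5). On $\{v<u/2\}$ we have $u>2/D$ and $u/2\le e'\le u$. Dividing (10) by $u^3$ gives
$$
u\le C\Lambda\big(D/N+D^2/n\big)\le C\Lambda D^{-m}.
$$
Since $d\rho^S=u\,dQ$ and $v^{-4}\le D^4$, this set contributes at most $CD^{4-m}\int\Lambda\,dQ$. Proposition 4 completes the proof. ∎

**Proof of Theorem 3.** Apply Proposition 1 with the weight (2). Proposition 5 gives
$$
R_2\le C\big(\varepsilon_n+N^{-\frac{m-1}{m+1}}\big)\log^3n .
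$$

To bound $R_1$, observe that $\Gamma$ has the feature map
$$
\Phi(x,p)=v(x)^{-2}\,K_x\otimes(v(x),K_x)\otimes(p,K_x),
$$
with values in $\bar{\mathcal H}\otimes(\mathbb R\oplus\bar{\mathcal H})^{\otimes2}$ and $\|\Phi(x,p)\|^2\le3v(x)^{-4}$. The tensor $\Theta=(1-u)\otimes(2,-u)\otimes(-1,g)$ satisfies
$$
\langle\Theta,\Phi(x,p)\rangle=w(x)(g(x)-p),\qquad \|\Theta\|\le C(1+\|g\|).
$$
Let $Z_t=\sum_{i\le t}(y_i-p_i)\Phi(x_i,p_i)$. The forecasting rule ensures $F_{t,x_t}(p_t)(y_t-p_t)\le1$. Since $v\le1$, we get
$$
\|Z_t\|^2\le\|Z_{t-1}\|^2+2+3v(x_t)^{-4}\le\|Z_{t-1}\|^2+5v(x_t)^{-4}.
$$
The function $v$ is independent of these examples. Proposition 5 and (6) therefore give
$$
R_1\le\frac{\|\Theta\|}{n'}\big(\mathbb E\|Z_{n'}\|^2\big)^{1/2}\le C(1+\|g\|)\,\varepsilon_n\log^{3/2}n .
$$
This proves the risk bound.

Each $\bar h_k$ is a kernel expansion with at most $n$ terms, and evaluating $v$ requires $J$ such expansions. The slope of $F_{t,x}$ is polynomially bounded, so each bisection takes $O(\log n)$ steps. Thus polynomially many kernel evaluations and arithmetic operations suffice. The values $U_k(x)$, $\eta_k(x)$ and $p_t$ are rationals with $O(\log n)$ bits, and (1) is affine in $h_{t-1}$. With rational kernel values, all bit lengths therefore remain polynomial. ∎

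**Remark (Bounded ratios).** Suppose $\theta\le M$ and $N=0$. In Proposition 1 take $\delta^2=(\phi/2)^k$, so that $w=\sum_{j=1}^k(\phi/2)^j$. Run Step 3 with the kernel $(pp'+\bar K)\sum_{j=1}^k\bar K^j$. The same argument gives
$$
\operatorname{Reg}(\hat f)\le CkB^kn^{-1/2}+C\big(M/(M+1)\big)^{2k}.
$$
The choice $k=\lceil\log n/(4\log B)\rceil$ gives a polynomial rate in polynomial time. This use of polynomial approximation follows Shalev-Shwartz, Shamir and Sridharan (2011). By Theorem 4, no finite moment condition can replace boundedness here.

### 4.5 Proof of Theorem 4 and the Corollaries

Suppose that a polynomial-time estimator satisfies (3). We may assume that $m$ is rational, by increasing it slightly and halving $\epsilon$. Fix an integer $C_1\ge2m/\epsilon$ with $2/(m+1)+1/C_1<1$.

For a large even integer $b$, put $n=2^{C_1b}$. Let $d$ be the least power of $4$ with $d^{(m+1)/2}\ge N+1$, so that $d\le4(N+1)^{2/(m+1)}$. Set
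$$
D=4^b\sqrt d,\qquad A=200\cdot2^b,
$$
and let $\sigma$ be the power of two in $(D^{-m}/2,\,D^{-m}]$.

**The hard problems.** One input is $x_0=e_0$. The others, which we call *rare*, are indexed by a block $i\in\{1,\dots,d\}$ and by pairs $(a_l,c_l)\in\mathbb F_2^b\times\mathbb F_2$ for $1\le l\le b$:
$$
x=\frac12e_*+\frac1{2b}\sum_{l=1}^be_{(i,l,a_l,c_l)} .
$$
These vectors lie in the unit ball. They use $2+db\,2^{b+1}\le n$ coordinates when $b$ is large. The source marginal gives mass $1-\sigma$ to $x_0$ and spreads mass $\sigma$ uniformly over the rare inputs.

A problem is specified by vectors $z_{i,l}\in\mathbb F_2^b$ and a bit $w_0$. For a rare input, define the bits
$$
\pi_l=c_l+\langle z_{i,l},a_l\rangle\in\mathbb F_2,
$$
and let $|\pi|$ be the number of them equal to one. Set
$$
u(x)=\frac{1+A|\pi|}{D},\qquad \theta(x)=\frac1{u(x)}-1,\qquad y=\frac12(-1)^{w_0+|\pi|+e},
$$
where $e\sim\mathrm{Bernoulli}(1/4)$. Then $f_\rho(x)=(-1)^{w_0+|\pi|}/4$. The point $x_0$ has label $0$ and receives the remaining target mass.

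Under the source distribution on rare inputs, $(i,a,\pi)$ is uniform. Under the target distribution on rare inputs, $(i,a)$ is uniform and $\pi$ is independent of it, with probabilities proportional to $\theta$. Neither this law nor the total target mass $\mu$ of the rare inputs depends on $z$ or $w_0$.

**The assumptions hold.** For large $b$, we have $1\le\theta\le D$ on rare inputs. Hence
$$
\max\{\sigma,\ \sigma2^{-b}(D-1)\}\le\mu\le D^{1-m}<1 .
$$
It follows that $\theta(x_0)=(1-\mu)/(1-\sigma)\le1$ and $\int\theta^md\rho^S\le1+\sigma D^m\le2$. The function $\phi=2-2u$ is represented by the vector
$$
\phi(x_0)e_0+4\Big(1-\frac1D\Big)e_*-\frac{4bA}D\sum_{(i,l,a,c):\ c+\langle z_{i,l},a\rangle=1}e_{(i,l,a,c)} .
$$
Its squared norm is at most $17+16db^32^bA^2/D^2=17+O(b^32^{-b})\le25$. Every such problem therefore belongs to $\mathcal P$.

**Small regret reveals $w_0$.** Our choices give, for large $b$,
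$$
\frac{N\mu}d\le Nd^{-\frac{m+1}2}\le1,\qquad \mu\ge2^{b-m-1}\,2^{-2mb}\,(N+1)^{-\frac{m-1}{m+1}}\ge100\,n^{-\epsilon}(N+1)^{-\frac{m-1}{m+1}}. \tag{11}
$$
Let $X'$ be a fresh target input conditioned on being rare. It satisfies
$$
\Pr\big(\pi(X')\neq0\big)\le\frac{D/A}{2^{-b}(D-1)}\le\frac1{100}.
$$
By (3) and (11), the regret is at most $\mu/100$. Lemma 4 with $s=(-1)^{w_0}$ now shows, for every $z$ and $w_0$, that
$$
\Pr\big(s\hat f(X')\le0\big)\le0.21. \tag{12}
$$

**Simulating the data.** Let $\mathbf w=(\mathbf w_1,\dots,\mathbf w_b)\in(\mathbb F_2^{b/2})^b$ and $w_0$ be arbitrary and unknown. Suppose that we can draw examples
$$
(\alpha,\chi),\qquad \chi=w_0+\sum_l\langle\mathbf w_l,\alpha_l\rangle+e, \tag{13}
$$
with $\alpha$ uniform. We generate the estimator's input in four steps. The target inputs are chosen first, and the secret is then hidden in directions that they do not probe.

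1. For each of the $N$ target inputs, decide whether it is rare. For each rare one, and for the query $X'$, draw $(i,a,\pi)$ from its known law. Abort if some block receives more than $b/2$ of these points. By (11), the probability of aborting is at most $d/(b/2)!=o(1)$.

2. For each $(i,l)$, find a $b\times(b/2)$ matrix $M_{i,l}$ of full column rank whose columns are orthogonal to every $a_l$ drawn in block $i$. It exists because there are at most $b/2$ such vectors. Draw independent uniform $z^0_{i,l}\in\mathbb F_2^b$, and define implicitly
$$
z_{i,l}=z^0_{i,l}+M_{i,l}\mathbf w_l .
$$
Then $z$ is uniform and independent of the draws in step 1.

3. Complete each point from step 1 by setting $c_l=\pi_l+\langle z^0_{i,l},a_l\rangle$. By orthogonality, this equals $\pi_l+\langle z_{i,l},a_l\rangle$, as required.

4. Generate each labeled example as follows. With probability $1-\sigma$, output $(x_0,0)$. Otherwise take a fresh example (13), draw $i$ and the $c_l$ uniformly, and draw each $a_l$ uniformly subject to $M_{i,l}^\top a_l=\alpha_l$. Attach the label
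$$
y=\tfrac12(-1)^{\chi+\sum_l(c_l+\langle z^0_{i,l},a_l\rangle)} .
$$

In step 4 the map $M_{i,l}^\top$ is onto and $\alpha_l$ is uniform. The rare input is therefore uniform, conditionally on all earlier draws. Moreover,
$$
\langle z_{i,l},a_l\rangle=\langle z^0_{i,l},a_l\rangle+\langle\mathbf w_l,\alpha_l\rangle,
$$
so the exponent in the label equals $w_0+|\pi|+e$ modulo $2$.

Outside the abort event, the simulation thus reproduces the joint law of the samples and the query for a uniformly random $z$. The marginal $\rho^S$ is the same for all $z$, so it can be given to the estimator. All sampling takes time polynomial in $n$, with $o(1)$ total error from rounding probabilities. By (12), the sign of $\hat f(X')$ determines $w_0$ with error probability at most $1/4$ for large $b$.

**Solving LPN.** Given an instance of dimension $L$, take the least even $b$ with $b^2/2\ge L$. To recover the $j$-th secret bit, keep only examples whose $j$-th coordinate is one, delete that coordinate, and pad with uniform bits. This produces examples (13) in which $w_0$ is the desired bit.

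A majority vote over $O(L)$ independent runs for each $j$ recovers the whole secret with probability at least $2/3$. The running time is polynomial in $L$ and $n=2^{C_1b}$, and hence is $2^{O(\sqrt L)}$. This contradicts Assumption 3. ∎

**Proof of Corollary 1.** We have $n^{-\beta^*(m)(m-1)/(m+1)}=\varepsilon_n$, so Theorem 3 gives sufficiency. If $\beta<\beta^*(m)$, then $N\le n$, and regret $\varepsilon_nn^{o(1)}$ would imply (3) for some $\epsilon>0$. ∎

**Proof of Corollary 2.** Take $g=(L_T+\lambda I)^{-1}L_Tf_\rho$ with $\lambda=n^{-1/(2r+1)}$. The spectral theorem gives $\|g-f_\rho\|_{\rho^T}\le\lambda^r$ and $\|g\|_{\mathcal H}\le\lambda^{r-1/2}$. Theorems 1 and 3 then bound the risk by
$$
\lambda^{2r}+C\lambda^{r-1/2}n^{-1/2}\log^3n\le Cn^{-2r/(2r+1)}\log^3n .
$$
Proposition 2 gives the lower bound. ∎

## Appendix

The first two lemmas are versions of standard tools in online learning, credited in Section 3.2.

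**Lemma 1.** *Consider finitely many tests $j$ with weights $\pi_j>0$ summing to one. In round $t$, before $y_t\in\mathcal Y$ is revealed, each test supplies a continuous function $h_{j,t}:\mathcal Y\to\mathbb R$. One can choose $p_t\in\mathcal Y$, before seeing $y_t$, so that for every $j$ and every outcome sequence,*
$$
\sum_th_{j,t}(p_t)(y_t-p_t)\le\log(1/\pi_j)+2\sum_th_{j,t}(p_t)^2 .
$$

*Proof.* Let $\tilde h$ denote $h$ clipped to $[-1/2,1/2]$, and put
$$
M_{j,t}=\pi_j\prod_{i\le t}\big(1+\tilde h_{j,i}(p_i)(y_i-p_i)\big),\qquad F_t=\sum_jM_{j,t-1}\tilde h_{j,t}.
$$
Let $p_t$ be the smallest zero of $F_t$ if there is one. Otherwise take $1/2$ if $F_t>0$ and $-1/2$ if $F_t<0$. Then $F_t(p_t)(y_t-p_t)\le0$, so $\sum_jM_{j,t}\le1$ for all $t$. Take logarithms in $M_{j,t}\le1$. The claim follows from $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, together with $|h-\tilde h|\le h^2$. ∎

**Lemma 2.** *Let $R\ge1$ and $0<\Delta\le1$. There are at most $(2n+1)^{R^2/\Delta^2}$ experts, each producing at time $t\le n$ a number that depends only on $x_1,\dots,x_t$, with the following property. For every input sequence and every $f$ with $\|f\|\le R$, some expert is within $\Delta$ of $f(x_t)$ at all times.*

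*Proof.* An expert is a list of at most $R^2/\Delta^2$ pairs $(i,s)\in\{1,\dots,n\}\times\{\pm1\}$. At time $t$ it outputs the sum of $s\Delta\bar K(x_i,x_t)$ over its pairs with $i\le t$.

Given $f$, start from $h=0$. At time $t$, while $|f(x_t)-h(x_t)|>\Delta$, add $s\Delta K_{x_t}$ to $h$ with $s=\operatorname{sign}(f(x_t)-h(x_t))$, and record $(t,s)$. Each update lowers $\|f-h\|^2$ by at least $\Delta^2$. The recorded list is therefore an expert with the required property. ∎

**Lemma 3.** *For every $k\ge1$ there is a random pair $(R,\omega)\in[1,400k^2]\times\{\pm1\}$ with $\Pr(\omega=-1)\le1/100$ and $\mathbb E\,\omega R^j=0$ for $1\le j\le k$.*

*Proof.* Use Lagrange interpolation at the nodes $a_l=400l^2$, $0\le l\le k$, and evaluate at $1$. This gives $1=\sum_{l=1}^kc_la_l^j$ for $1\le j\le k$, where $c_l=\prod_{i\ne l}(1-a_i)/(a_l-a_i)$. For $l\ge1$,
$$
|c_l|\le\frac1{a_l}\prod_{1\le i\le k,\ i\ne l}\frac{i^2}{|l^2-i^2|}=\frac1{a_l}\cdot\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le\frac1{200l^2}.
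$$
Thus $\sum_{l\ge1}|c_l|<1/100$. Assign probabilities proportional to $1$ at $(1,+1)$ and to $|c_l|$ at $(a_l,-\operatorname{sign}c_l)$ for $1\le l\le k$. ∎

**Lemma 4.** *Consider the linear kernel, and suppose that $f_\rho(e_0)=0$. Suppose that every other point $x$ in the target support has $\langle x,e_*\rangle=1/2$ and $|f_\rho(x)|=1/4$. Let $\mu$ be the target mass of these points, and let $X'$ have the target law conditioned on them. Then, for every function $f$ and every sign $s$,*
$$
\mathcal E(f)-\inf_{\|g\|_{\mathcal H}\le1}\mathcal E(g)\ge\frac\mu{16}\Big[\Pr\big(sf(X')\le0\big)-5\Pr\big(f_\rho(X')\ne s/4\big)\Big].
$$

*Proof.* Put $p=\Pr(f_\rho(X')\neq s/4)$. The function $g=s\langle e_*,\cdot\rangle/2$ lies in the unit ball and has $\|g-f_\rho\|_{\rho^T}^2=\mu p/4$. Wherever $sf\le0$ and $f_\rho=s/4$, we have $(f-f_\rho)^2\ge1/16$. Hence $\|f-f_\rho\|^2_{\rho^T}\ge\mu[\Pr(sf(X')\le0)-p]/16$. Subtracting gives the claim. ∎
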